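\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage[mathscr]{eucal}

\def\rf{\par\noindent\hangindent\parindent}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\sK}{{\mathscr K}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\medskip}

\begin{document}
\baselineskip=18pt

\noindent {\Large\bf A short proof of Kabaila's upper bound on the minimum
coverage probability of model averaged tail area confidence intervals}

\bigskip

\noindent \textit{Key words and phrases:} Confidence coefficient; equivariance;
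MATA confidence interval; model averaging.

\bigskip

\noindent \textit{MSC 2010:} Primary 62F25; secondary 62J05

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent \textit{Abstract:} The model averaged tail area (MATA) confidence
interval combines the $t$ tail areas of several linear regression models. Suppose
that these models arise by setting subsets of some nuisance coefficients to zero.
Suppose also that the weight of a submodel, relative to the full model, depends on
its size and its relative lack of fit, and vanishes as this lack of fit grows.
For normal errors, Kabaila, 2017, proved that the minimum coverage probability is
at most that obtained when fewer coefficients may be set to zero. We give a short
proof, which translates the response vector and applies Fatou's lemma. It needs no
distribution theory and is valid for any error distribution under which the
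residual sum of squares is almost surely positive. For normal errors, we also
recover Kabaila's double integral bound and shorten his large sample analysis of
weights based on the Bayesian Information Criterion (BIC).

\head{1. INTRODUCTION}

\noindent An analyst who is unsure which explanatory variables to retain may
average over the candidate models instead of selecting one of them. Turek \&
Fletcher (2012) proposed to average the tail areas that define the usual
confidence limits, using data-based weights. The result is the model averaged tail
area (MATA) confidence interval. Its {\sl minimum coverage probability}, by which
we always mean the infimum over the parameter space, can be well below the nominal
coverage.

For two nested normal linear regression models, Kabaila, Welsh \& Abeysekera
(2016) expressed the coverage probability of this interval as a double integral.
Kabaila (2017) showed that this integral also yields an upper bound on the minimum
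coverage probability when the average is over all subsets of a given set of
variables. The bound rests on his Theorem 2, which says that making more
coefficients eligible for deletion cannot raise the minimum coverage probability.
Bounds of the same kind for intervals constructed after model selection were found
earlier by Kabaila \& Leeb (2006), in large samples, and by Kabaila \& Giri
(2009), in finite samples. The purpose of the present paper is to give a simpler
proof of Kabaila's theorem.

Throughout, the response vector is
\begin{equation*}
\by=\bX\bbeta+\sigma\be,
\end{equation*}
where the known $n\times p$ matrix $\bX$ has linearly independent columns
$\bx_1,\dots,\bx_p$, with $n>p$, and $\bbeta\in\mathbb{R}^p$ and $\sigma>0$ are
unknown. The distribution of $\be$ does not depend on $(\bbeta,\sigma)$ and gives
probability zero to the column space of $\bX$. By {\sl normal errors} we mean the
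special case $\be\sim N(\bzero,\bI)$. Fix $q$ with $1\le q<p$ and put
$N=\{q+1,\dots,p\}$. The parameter of interest is $\theta=\ba^{\top}\bbeta$, where
$\ba\ne\bzero$ and $a_j=0$ for all $j\in N$. Each $K\subseteq N$ specifies the
model ${\cal M}_K$ in which $\beta_j=0$ for all $j\in K$. For $J\subseteq N$, we
write $\sK_J$ for the family of all subsets of $J$, and we abbreviate $\sK_N$ to
$\sK$.

The existing proof compares $\sK$ with $\sK_J$ by letting the coefficients indexed
by $N\setminus J$ tend to infinity. Kabaila (2017) takes this idea from Kabaila \&
Giri (2009), and we use it too. He first proves a lemma, by matrix calculations
with restricted least squares estimators, and then a preliminary theorem on how
the coverage probability depends on the parameters. He goes on to control the
weights in probability, by means of noncentral chi-squared distributions and an
eigenvalue bound on their noncentrality parameters.

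All of these steps can be omitted if the limit is taken with the error vector held
fixed. Increasing the coefficients then just moves $\by$ along a straight line.
This line is parallel to the regression subspace of each model in $\sK_J$, so the
contributions of these models {\sl do not change at all}. It recedes from the
regression subspace of every other model, so the weights of those models tend to
zero. Fatou's lemma finishes the proof. The equivariance of least squares and
Fatou's lemma are, of course, textbook tools; our contribution is the observation
that nothing else is required.

Section 2 defines the interval and Section 3 states the main theorem. Sections 4
and 5, which assume normal errors, recover the computable bound and the large
sample result for BIC weights. They are not used in the proof of the main theorem.
All proofs are in the appendix, and none of them appeals to a result of the papers
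cited above.

\head{2. THE MATA INTERVAL AND ITS WEIGHTS}

\noindent For $K\subseteq N$, let ${\cal L}_K$ be the span of
$\{\bx_j: j\notin K\}$, and let $\widehat{\bbeta}_K$ minimize $\|\by-\bX\bb\|$
over the vectors $\bb$ that vanish on $K$. The residual sum of squares of
${\cal M}_K$ is
\begin{equation*}
\RSS_K(\by)=\|\by-\bX\widehat{\bbeta}_K\|^2=\mathrm{dist}(\by,{\cal L}_K)^2 .
\end{equation*}
We write $\RSS$ for $\RSS_{\varnothing}$. By our assumption on $\be$, $\RSS>0$
almost surely. Put $S_K^2=\RSS_K/(n-p+|K|)$ and
$v(K)=\ba_K^{\top}(\bX_K^{\top}\bX_K)^{-1}\ba_K>0$, where $\ba_K$ and $\bX_K$ are
obtained by deleting the components and columns indexed by $K$. With $G_{\nu}$
denoting the $t_{\nu}$ cdf, the tail area supplied by ${\cal M}_K$ is
\begin{equation*}
F_K(z,\by)=G_{n-p+|K|}\left(\frac{\ba^{\top}\widehat{\bbeta}_K-z}
{S_K\,v(K)^{1/2}}\right).
\end{equation*}

The weight of ${\cal M}_K$ is proportional to $R_K(\by)$, where
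\begin{equation*}
R_{\varnothing}(\by)=1,\qquad
R_K(\by)=r\left(\frac{\RSS_K-\RSS}{\RSS},\,|K|\right)
\quad\text{for } K\ne\varnothing .
\end{equation*}
Here $r:[0,\infty)\times\{1,\dots,p-q\}\to(0,\infty)$ is a measurable function
that satisfies the following condition.

\medskip

\noindent \textbf{C} \ For each $k$, $r(x,k)\to0$ as $x\to\infty$.

\medskip

\noindent These weights include all those of Kabaila (2017), whose statistic $U_K$
is the extra sum of squares $\RSS_K-\RSS$. He requires in addition that $r$ be
continuous and decreasing in $x$ and increasing in $k$. (He leaves $r(0,k)$
undefined. Any positive value will do, since $U_K>0$ almost surely for normal
errors and $K\neq\varnothing$.) The main example is
\begin{equation}
\label{GIC}
r(x,k)=\exp(dk/2)\,(1+x)^{-n/2},
\end{equation}
which gives Akaike weights for $d=2$ and BIC weights for $d=\ln(n)$.

For $J\subseteq N$, the averaged tail area is
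\begin{equation}
\label{h}
h(z,\by;\sK_J)=\frac{\sum_{K\subseteq J}R_K(\by)\,F_K(z,\by)}
{\sum_{K\subseteq J}R_K(\by)} .
\end{equation}
As a function of $z$, it decreases continuously and strictly from 1 to 0. The MATA
interval with nominal coverage $1-\alpha$, where $0<\alpha<1$, has as its
endpoints the solutions of $h=1-\alpha/2$ and $h=\alpha/2$. It is therefore
\begin{equation}
\label{I}
I(\sK_J)=\big\{z:\ \alpha/2\le h(z,\by;\sK_J)\le1-\alpha/2\big\}.
\end{equation}
We denote its coverage probability by
$c_J(\bbeta,\sigma)=P_{\bbeta,\sigma}\big(\theta\in I(\sK_J)\big)$.

\head{3. THE MAIN RESULT}

\noindent The following theorem is proved in the appendix.

\medskip

\noindent {\bf Theorem 1.} {\sl Consider the model of Section 1, with errors that
need not be normal, and weights that satisfy Condition {\bf C}. For every
$J\subseteq N$, the following hold.
\begin{enumerate}
\item[(a)] The minimum coverage probability of $I(\sK)$ is at most that of
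$I(\sK_J)$:
\begin{equation*}
\inf_{\bbeta,\sigma}c_N(\bbeta,\sigma)\ \le\ \inf_{\bbeta,\sigma}c_J(\bbeta,\sigma).
\end{equation*}
\item[(b)] The coverage probability $c_J(\bbeta,\sigma)$ depends on
$(\bbeta,\sigma)$ only through $(\beta_j/\sigma: j\in J)$.
\end{enumerate}}

\noindent By (b), the right-hand side of (a) is an infimum over
$(\beta_j/\sigma: j\in J)$. For normal errors and $J=\{\ell+1,\dots,p\}$, we thus
obtain Theorem 2 of Kabaila (2017). Part (b), for this $J$ and for $J=N$, is his
Theorem 1. It is a by-product here and is not needed for (a).

Kabaila's proof ends by passing from convergence in probability of $h$ to
convergence of the coverage probability. That step tacitly uses the absence of
atoms of $h(\theta,\by;\sK_J)$ at $\alpha/2$ and $1-\alpha/2$. Fatou's lemma
delivers just the inequality that is wanted, so this question does not arise.

\head{4. THE UPPER BOUND AS A DOUBLE INTEGRAL}

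\noindent Suppose now that the errors are normal, and put $m=n-p$. Let
$\widehat{\theta}$ and $\widehat{\beta}_j$ be the least squares estimators of
$\theta$ and $\beta_j$ in the full model. For $j\in N$, let $\rho_j$ be their
correlation. Then $|\rho_j|<1$, because $\ba$ is not a multiple of the $j$th unit
vector. Put $|\rho|_{\max}=\max_{j\in N}|\rho_j|$.

For $|\rho|<1$, real $\delta$ and $x$, and $s>0$, define
\begin{equation*}
g_{\rho}(\delta,x,s)=\frac{1}{1+R}\,G_m\Big(\frac{\delta}{s}\Big)
+\frac{R}{1+R}\,G_{m+1}\left(\Big(\frac{m+1}{x^2+ms^2}\Big)^{1/2}
\frac{\delta-\rho x}{(1-\rho^2)^{1/2}}\right),
\end{equation*}
where $R=r\big(x^2/(ms^2),1\big)$. This function increases continuously and
strictly from 0 to 1 in $\delta$. For $0<\tau<1$, let $\delta_{\tau}(x,s)$ be the
value of $\delta$ at which it equals $\tau$. Finally, let
\begin{align*}
C(\gamma,\rho)=\int_0^{\infty}\!\!\int_{-\infty}^{\infty}
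\bigg\{&\Phi\left(\frac{\delta_{1-\alpha/2}(x,s)-\rho(x-\gamma)}{(1-\rho^2)^{1/2}}\right)\\
&-\Phi\left(\frac{\delta_{\alpha/2}(x,s)-\rho(x-\gamma)}{(1-\rho^2)^{1/2}}\right)\bigg\}
\,\phi(x-\gamma)\,f_m(s)\,dx\,ds,
\end{align*}
where $\Phi$ and $\phi$ are the standard normal cdf and pdf, and $f_m$ is the pdf
of $(\chi^2_m/m)^{1/2}$. Taking $J$ to be a singleton in Theorem 1 gives the bound
that Kabaila (2017) evaluates numerically.

\medskip

\noindent {\bf Corollary 1.} {\sl For normal errors and weights that satisfy
Condition {\bf C}, the minimum coverage probability of $I(\sK)$ is at most
$\inf_{\gamma\ge0}C(\gamma,|\rho|_{\max})$.}

\medskip

\noindent The integral and its symmetries are due to Kabaila, Welsh \& Abeysekera
(2016). For completeness, the appendix includes their derivation. (In display (9)
of Kabaila, 2017, the factor $x-y$ should be read as $x-\gamma$.)

\head{5. LARGE SAMPLE RESULTS}

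\noindent We next reprove Theorem 3 of Kabaila (2017). For the first and third
parts, the only requirement on the penalty $d_n$ is that it diverge.

\medskip

\noindent {\bf Theorem 2.} {\sl Suppose that the errors are normal, that $p$, $q$
and $\ba$ are fixed, and that $\bX^{\top}\bX/n$ converges to a nonsingular matrix
$\bD$ as $n\to\infty$. Suppose also that the limit $\rho_{\infty}$ of $\rho_p$ is
nonzero, and that the weights are given by \eqref{GIC} with $d=d_n\to\infty$. Let
$\sK^*=\{\varnothing,\{p\}\}$. Then, as $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] The minimum coverage probabilities of $I(\sK^*)$ and $I(\sK)$ tend to 0.
\item[(b)] If $\beta_p\ne0$ and $\sigma$ are fixed and $d_n/n\to0$, then the weight
of the full model in $I(\sK^*)$ tends to 1 in probability, and the coverage
probability of $I(\sK^*)$ tends to $1-\alpha$.
\item[(c)] If $\beta_p=0$, then the weight of ${\cal M}_{\{p\}}$ in $I(\sK^*)$
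tends to 1 in probability, and the coverage probability of $I(\sK^*)$ tends to
$1-\alpha$.
\end{enumerate}}

\noindent Kabaila proves (a) by letting the standardized value $\gamma$ of
$\beta_p$ grow at a rate tuned to $d_n$. We keep $\gamma$ fixed until the limit in
$n$ has been taken, so that one calculation gives both (a) and (c). Such local
alternatives are familiar from the study of consistent model selection; see Leeb
\& P\"otscher (2005).

\head{6. CONCLUSION}

\noindent For weights that satisfy Condition {\bf C}, the comparison of minimum
coverage probabilities follows from the geometry of least squares and Fatou's
lemma. Neither normality of the errors nor continuity or monotonicity of the
weights plays any part in it. Normality is used only afterwards, to evaluate the
coverage probability for two models.

\head{BIBLIOGRAPHY}

\rf Kabaila, P. (2017). Upper bounds on the minimum coverage probability of model
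averaged tail area confidence intervals in regression. arXiv:1702.05189.

\rf Kabaila, P. \& Giri, K. (2009). Upper bounds on the minimum coverage
probability of confidence intervals in regression after model selection.
{\it Australian \& New Zealand Journal of Statistics}, 51, 271--287.

\rf Kabaila, P. \& Leeb, H. (2006). On the large-sample minimal coverage
probability of confidence intervals after model selection. {\it Journal of the
American Statistical Association}, 101, 619--629.

\rf Kabaila, P., Welsh, A.H. \& Abeysekera, W. (2016). Model-averaged confidence
intervals. {\it Scandinavian Journal of Statistics}, 43, 35--48.

\rf Leeb, H. \& P\"otscher, B.M. (2005). Model selection and inference: facts and
fiction. {\it Econometric Theory}, 21, 21--59.

\rf Turek, D. \& Fletcher, D. (2012). Model-averaged Wald confidence intervals.
{\it Computational Statistics and Data Analysis}, 56, 2809--2815.

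\head{APPENDIX}

\noindent {\bf Proof of Theorem 1(a)}

\medskip

\noindent Fix $(\bbeta,\sigma)$, and let $\bu\in\mathbb{R}^p$ be the indicator
vector of $N\setminus J$. For $t=1,2,\dots$, put
\begin{equation*}
\by_t=\by+t\bX\bu=\bX(\bbeta+t\bu)+\sigma\be .
\end{equation*}
This is a response vector for the parameter value $(\bbeta+t\bu,\sigma)$, at which
the parameter of interest is still $\theta$, since $\ba^{\top}\bu=0$. Consider any
outcome with $\RSS(\by)>0$, and any $K\subseteq N$.

If $K\subseteq J$, then $\bu$ vanishes on $K$. Replacing $\by$ by $\by_t$
therefore adds $t\bu$ to $\widehat{\bbeta}_K$, and changes neither
$\ba^{\top}\widehat{\bbeta}_K$ nor $\RSS_K$. In particular, it does not change
$\RSS$. Hence $R_K(\by_t)=R_K(\by)$ and $F_K(\theta,\by_t)=F_K(\theta,\by)$.

If $K\not\subseteq J$, then $\bu$ does not vanish on $K$. The columns of $\bX$ are
linearly independent, so $\bX\bu\notin{\cal L}_K$ and
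\begin{equation*}
\RSS_K(\by_t)^{1/2}\ \ge\ t\,\mathrm{dist}(\bX\bu,{\cal L}_K)-\|\by\|\ \to\ \infty .
\end{equation*}
As $\RSS$ is unchanged, Condition {\bf C} gives $R_K(\by_t)\to0$.

Since $0\le F_K\le1$, it follows from \eqref{h} that
$h(\theta,\by_t;\sK)\to h(\theta,\by;\sK_J)$. The complement of
$[\alpha/2,1-\alpha/2]$ is open. So, by \eqref{I}, if $I(\sK_J)$ computed from
$\by$ misses $\theta$, then $I(\sK)$ computed from $\by_t$ misses $\theta$ for all
large $t$. Fatou's lemma, applied to the indicators of these events, gives
\begin{equation*}
1-c_J(\bbeta,\sigma)\ \le\ \liminf_{t\to\infty}\big\{1-c_N(\bbeta+t\bu,\sigma)\big\}
\ \le\ 1-\inf c_N .
\end{equation*}
As $(\bbeta,\sigma)$ was arbitrary, this proves (a). \hfill$\square$

\bigskip

\noindent {\bf Proof of Theorem 1(b)}

\medskip

\noindent Let $\bb$ be $\bbeta$ with the components indexed by $J$ replaced by
zeros, so that $\ba^{\top}\bb=\theta$. For $K\subseteq J$, subtracting $\bX\bb$
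from $\by$ subtracts $\theta$ from $\ba^{\top}\widehat{\bbeta}_K$ and leaves
$\RSS_K$ unchanged. Also, $R_K(\by)$ and $F_K(0,\by)$ are unchanged when $\by$ is
divided by $\sigma$. Hence
\begin{equation*}
h(\theta,\by;\sK_J)=h\Big(0,\ \sum_{j\in J}(\beta_j/\sigma)\,\bx_j+\be;\ \sK_J\Big),
\end{equation*}
and (b) follows from \eqref{I}. \hfill$\square$

\bigskip

\noindent {\bf Proof of Corollary 1}

\medskip

\noindent Fix $j\in N$ and write $\rho=\rho_j$. Let $\sigma^2v_{\theta}$ and
$\sigma^2v_j$ be the variances of $\widehat{\theta}$ and $\widehat{\beta}_j$, and put
\begin{equation*}
A=\frac{\widehat{\theta}-\theta}{\sigma v_{\theta}^{1/2}},\qquad
B=\frac{\widehat{\beta}_j}{\sigma v_j^{1/2}},\qquad
W=\Big(\frac{\RSS}{m\sigma^2}\Big)^{1/2},\qquad
\gamma=\frac{\beta_j}{\sigma v_j^{1/2}} .
\end{equation*}
Then $(A,B)$ is bivariate normal with mean $(0,\gamma)$, unit variances and
correlation $\rho$. It is independent of $W$, which has pdf $f_m$. The standard
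formulas for deleting one regressor are
\begin{equation*}
\ba^{\top}\widehat{\bbeta}_{\{j\}}=\widehat{\theta}-\rho\Big(\frac{v_{\theta}}{v_j}\Big)^{1/2}\widehat{\beta}_j,
\quad v(\{j\})=v_{\theta}(1-\rho^2),\quad
\RSS_{\{j\}}=\RSS+\frac{\widehat{\beta}_j^{\,2}}{v_j}.
\end{equation*}
Substituting them into \eqref{h} gives
\begin{equation}
\label{two}
h(\theta,\by;\sK_{\{j\}})=g_{\rho}(A,B,W).
\end{equation}
So $\theta$ is covered exactly when
$\delta_{\alpha/2}(B,W)\le A\le\delta_{1-\alpha/2}(B,W)$. Given $B=x$ and $W=s$,
we have $A\sim N\big(\rho(x-\gamma),1-\rho^2\big)$. Thus
$c_{\{j\}}(\bbeta,\sigma)=C(\gamma,\rho)$.

The identities $g_{\rho}(-A,-B,W)=1-g_{\rho}(A,B,W)$ and
$g_{-\rho}(A,-B,W)=g_{\rho}(A,B,W)$ show, respectively, that
$C(-\gamma,\rho)=C(\gamma,\rho)$ and $C(-\gamma,-\rho)=C(\gamma,\rho)$. Hence $C$
is even in each argument. Now apply Theorem 1(a) with $J=\{j\}$, where $j$
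maximizes $|\rho_j|$. \hfill$\square$

\bigskip

\noindent {\bf Proof of Theorem 2}

\medskip

\noindent We use \eqref{two} with $j=p$. Note that $W\to1$ in probability, and
that $|\rho_{\infty}|<1$ because $\bD$ is positive definite. The relative weight
$R=R_{\{p\}}(\by)$ satisfies
\begin{equation}
\label{R}
2\ln R=d_n-n\ln\Big(1+\frac{B^2}{mW^2}\Big).
\end{equation}

\medskip

\noindent \underline{Proof of parts (a) and (c)}

\medskip

\noindent Choose $\beta_p$, for each $n$, so that $\gamma$ has a fixed value. Then
$B=O_p(1)$, and so $2\ln R\ge d_n-nB^2/(mW^2)\to\infty$ in probability. Thus the
weight $R/(1+R)$ of ${\cal M}_{\{p\}}$ tends to 1 in probability. Moreover,
$(m+1)/(B^2+mW^2)\to1$ in probability, $G_{m+1}\to\Phi$ uniformly, and
\begin{equation*}
\frac{A-\rho_pB}{(1-\rho_p^2)^{1/2}}\sim
N\left(-\frac{\rho_p\,\gamma}{(1-\rho_p^2)^{1/2}},\,1\right).
\end{equation*}
By Slutsky's theorem, \eqref{two} converges in distribution to
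$\Phi(Z-\kappa\gamma)$, where $Z\sim N(0,1)$ and
$\kappa=\rho_{\infty}/(1-\rho_{\infty}^2)^{1/2}\ne0$. This limit has a continuous
distribution, so
\begin{equation*}
P\big(\theta\in I(\sK^*)\big)\to
P\big(|Z-\kappa\gamma|\le\Phi^{-1}(1-\alpha/2)\big).
\end{equation*}
Taking $\gamma=0$ proves (c). For every $\gamma$, the right-hand side bounds the
upper limit of the minimum coverage probability of $I(\sK^*)$, and it tends to 0
as $\gamma\to\infty$. This proves (a) for $I(\sK^*)$, and Theorem 1(a) extends it
to $I(\sK)$.

\medskip

\noindent \underline{Proof of part (b)}

\medskip

\noindent Since $nv_p\to(\bD^{-1})_{pp}$, the ratio $B^2/(mW^2)$ converges in
probability to $\lambda=\beta_p^2/\{\sigma^2(\bD^{-1})_{pp}\}>0$. By \eqref{R},
$(2/n)\ln R\to-\ln(1+\lambda)<0$, so that $R\to0$, both in probability. Hence the
weight of the full model tends to 1 in probability, and \eqref{two} differs from
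$G_m(A/W)$ by $o_p(1)$. As $G_m(A/W)$ is uniformly distributed on $(0,1)$, the
coverage probability tends to $1-\alpha$. \hfill$\square$

\end{document}
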